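# A subexponential branch and bound algorithm for global optimization over a ball when the third derivative is bounded in Frobenius norm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider minimising a function over the unit ball of $\mathbb R^n$ to a tolerance $\varepsilon$. We assume that the function can be evaluated anywhere in $\mathbb R^n$ and that its third derivative has Frobenius norm at most $L$ everywhere. For each fixed, sufficiently large $L/\varepsilon$, we prove that the best deterministic method needs between $\exp(\Omega(n^{3/5}))$ and $\exp(O(n^{3/5}\log n))$ evaluations. The cost remains exponential if evaluations are confined to a bounded neighbourhood of the ball. An overlapping branch and bound algorithm with a new splitting rule attains the upper bound in total work, provided that the gradient and Hessian at the centre are polynomially bounded relative to $\varepsilon$. Work is counted in real arithmetic, with eigenvalue and convex quadratic subproblems solved exactly.

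## 1 Introduction

This paper concerns the cost of solving

$$\min_{x\in\mathcal D} f(x) \tag{1.1}$$

to a guaranteed tolerance $\varepsilon$ when the dimension is large. Here $\mathcal D$ is a nonempty compact subset of the unit ball $\mathcal B_0\subset\mathbb R^n$, and $f$ is a possibly nonconvex member of

$$\mathcal F_L=\{f\in C^3(\mathbb R^n):\ \|\nabla^3f(x)\|_F\le L\text{ for all }x\in\mathbb R^n\}.$$

We write $\kappa=L/\varepsilon$. For a ball of radius $r$, replace $\kappa$ by $Lr^3/\varepsilon$.

Fowkes, Gould, and Farmer (2011) solve (1.1) by covering $\mathcal D$ with overlapping balls and minimising a cubic underestimator on each. Their Hessian Lipschitz constant is computed as a Frobenius norm bound on the third derivative, and their balls protrude from $\mathcal D$. The obstacle they meet is the dimension, since every ball is split into $3^n$ others. They therefore also propose splitting into fewer balls, which leaves holes and forfeits the guarantee. Bounds and branching rules have since been refined (Cartis, Fowkes, and Gould, 2015; Dym, 2020; Kumar and Bajaj, 2026). However, even for $f=0$, a covering of $\mathcal B_0$ certified by the cubic underestimator with constant $L$ contains at least $(\kappa/6)^{n/3}$ balls.

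Known lower bounds suggest that this is unavoidable. If only directional derivatives are bounded, every method needs exponentially many evaluations (Nemirovsky and Yudin, 1983; Krieg, 2019). Recovering a ridge function from samples in the ball is also exponentially hard (Mayer, Ullrich, and Vybíral, 2015), and for ridge functions the induced and Frobenius norms agree. The subexponential bounds of Vybíral (2014) require control of derivatives of every order.

We show that the Frobenius bound and infeasible evaluations together remove the exponential dependence. Let $N$ be the number of evaluations needed by the best deterministic method when $\mathcal D=\mathcal B_0$ and evaluations are allowed at points of norm at most $R\in[2,\infty]$. For $\kappa$ between an absolute constant and $\sqrt n$, Theorem 5.1 gives

$$cK\le\log N\le CK\log n,\qquad K=\kappa^{2/5}n^{3/5}+\kappa\,n^{1/2}+\frac n{R^2}. \tag{1.2}$$

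The upper bound holds for every $\mathcal D$. For $\kappa\ge\sqrt n$ and $R=\infty$, we determine $N$ up to a factor $C^n$.

The exponent $3/5$ is also attained in total work, by a branch and bound algorithm whose splitting rule leaves holes but provably keeps a near-minimiser (Theorem 3.5). This holds for fixed $\kappa$ and polynomially bounded derivatives at the origin. The set $\mathcal D$ may be the ball, or any compact convex subset if the Hessian at the origin has few negative eigenvalues. We know of no earlier deterministic method with subexponential cost on $\mathcal F_L$.

The method evaluates $f$ at sparse points. These need not be close to the minimiser, so Taylor's theorem is of little use. Instead we write an arbitrary point as the mean of a sparse random vector and show that the Hessian is nearly constant over this distribution.

Random sparsification goes back to Maurey (see Pisier, 1981, and Barman, 2015, for its use in optimization), where the sparse vector approximates its mean in norm. Our estimate combines a kernel identity in the sense of Stein (1986) with a Poincaré inequality, a pairing familiar from Chatterjee (2009). Covering the set of gradients is an idea of Chatterjee and Dembo (2016) and Eldan (2018). Enumerating a few directions of negative curvature follows Vavasis (1992).

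We state the algorithm in §2 and analyse it in §3. In §4 we build an underestimator on the whole ball, and in §5 we prove (1.2). Radial basis functions are discussed in §6, and §7 lists what remains open.

### 1.1 Notation

Let $g$ and $H$ be the gradient and Hessian of $f$. An *evaluation* returns $f$, $g$ and $H$ at one point. An *$\varepsilon$-minimiser* is a point $x\in\mathcal D$ with $f(x)\le\min_{\mathcal D}f+\varepsilon$. We use $\|\cdot\|$ for the Euclidean or induced norm, and $\|\cdot\|_F$ for the square root of the sum of squares of all entries. For a random vector or matrix, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|_F^2$. Throughout, $n\ge2$, and $c,C$ are positive absolute constants which may change between occurrences.

The Cauchy–Schwarz inequality gives

$$\|H(x)-H(y)\|_F\le L\|x-y\|. \tag{1.3}$$

Let $q$ be the second order Taylor polynomial of $f$ at the origin and put $h=f-q$. Then $h\in\mathcal F_L$ and

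$$\|\nabla^2h(x)\|\le L\|x\|,\qquad\|\nabla h(x)\|\le\tfrac L2\|x\|^2,\qquad|h(x)|\le\tfrac L6\|x\|^3. \tag{1.4}$$

Finally, $\Lambda=\|g(0)\|+\|H(0)\|+L$ is a Lipschitz constant for $f$ on $\mathcal B_0$.

## 2 Description of the Algorithm

In this section and the next, $\mathcal D$ is convex. We add a quadratic to $f$ to obtain a function $F$, one of whose stationary points nearly minimises $f$. The sub-balls of a ball then need only cover the stationary points of $F$ that it contains.

Let $\alpha(\mathcal B)$ be any lower bound for $f$ on a ball $\mathcal B$. The cubic bound of Fowkes et al. (2011) is the natural choice, although our analysis allows even $\alpha=-\infty$.

**Algorithm 2.1. Branch and Bound with Sparse Evaluations**

0. Initialisation:
   - (a) Evaluate $f$ at the origin and construct $F$, $A$ and $S$ as in §2.2.
   - (b) Set $\mathcal L=\{\mathcal B_0\}$ and $U=+\infty$.
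1. Repeat $\lceil\log_2(2\Lambda/\varepsilon)\rceil$ times:
   - (a) Delete from $\mathcal L$ each ball with $\alpha(\mathcal B)\ge U-\varepsilon/2$.
   - (b) Replace each remaining ball by the balls of half its radius given in §2.3.
   - (c) Evaluate $f$ at the new centres, which lie in $\mathcal D$. Let $U$ be the least value found in this step so far.
2. Return $U$ and a centre at which it was attained.

### 2.1 Sparse Points

For real $k\ge1000\sqrt n$, let $\Sigma_k$ consist of the points of the lattice $k^{-2}\mathbb Z^n$ that have at most $6k$ nonzero coordinates and norm at most

$$\rho_k=1+13\sqrt{n/k}\le2\sqrt n .$$

Such a point is specified by at most $6k$ pairs of an index and a value. Since $n\le k^2$,

$$\log|\Sigma_k|\le Ck\log k. \tag{2.1}$$

### 2.2 Regularisation

Put $\mu=\varepsilon/4$ and $m_0=\lceil16\kappa^2\rceil+1$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H(0)$, and let $m_-$ be the number of them below $-\mu$. We define $m$ and $Q$ as follows.

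- (R1) If $\mathcal D=\mathcal B_0$ and $m_->m_0$, set $m=m_0$ and $Q=2\mu P-(\lambda_m+\mu)I$. Here $P$ is the orthogonal projector onto the span of the last $n-m$ eigenvectors.
- (R2) Otherwise set $m=m_-$ and $Q=2\mu I$.

Let $F(x)=f(x)+\frac12x^TQx$. In both cases $F\in\mathcal F_L$, $Q\succeq0$, and $\nabla^2F(0)$ has at most $m$ eigenvalues below $\mu$. Raising these eigenvalues to $\mu$ gives a matrix $A\succeq\mu I$ with

$$\operatorname{rank}(\nabla^2F(0)-A)\le m,\qquad\|\nabla^2F(0)-A\|\le\Lambda+\mu. \tag{2.2}$$

The feasible set enters through the strongly convex problem

$$S(v)=\arg\min_{y\in\mathcal D}\ \tfrac12y^TAy+v^Ty .$$

We call $x\in\mathcal D$ *stationary* if $\nabla F(x)^T(y-x)\ge0$ for all $y\in\mathcal D$.

### 2.3 Splitting Rule

Let $M$ be a symmetric matrix with absolute eigenvalues $\sigma_1\ge\dots\ge\sigma_n$ and corresponding orthonormal eigenvectors $u_i$. If exactly $d$ of the $\sigma_i$ exceed $1/2$, define

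$$\mathcal N(M)=\Big\{\frac1{2\sqrt d}\sum_{i=1}^dy_iu_i:\ y\in\mathbb Z^d,\ \sum_{i=1}^d\frac{y_i^2}{(2\sigma_i)^2}\le d\Big\},$$

with $\mathcal N(M)=\{0\}$ when $d=0$.

Now let $\mathcal B$ have centre $x_{\mathcal B}$ and radius $r$, and put $\theta=Lr/\mu$. If $\theta\le1/2$, let $\mathcal P=\{x_{\mathcal B}\}$. Otherwise let

$$\mathcal P=x_{\mathcal B}+r\Sigma_k,\qquad k=2000\big(\theta n^{1/2}+(\theta n)^{3/5}\big). \tag{2.3}$$

Evaluate $f$ on $\mathcal P$. For all $z,z'\in\mathcal P$ and all $w\in\mathcal N(M)$, where $M=4(\nabla^2F(z')-A)/\mu$, create the ball of radius $r/2$ centred at

$$S\Big(\nabla F(z)+\nabla^2F(z')(x_{\mathcal B}-z)-Ax_{\mathcal B}+\frac{\mu r}4w\Big). \tag{2.4}$$

## 3 Proof of Convergence

We prove four Lemmata and then the convergence theorem. The first Lemma is the source of the exponent $3/5$.

Given $x\in\mathbb R^n$ and $a>0$, define a random vector $Z=Z_a(x)$ with independent coordinates. If $|x_i|>a$, let $Z_i=x_i$. Otherwise, with probability $|x_i|/a$ let $Z_i=\operatorname{sign}(x_i)\eta_i$, where $\eta_i$ is uniform on $[0,2a]$, and with the remaining probability let $Z_i=0$. Then $\mathbb EZ=x$, and the expected number of nonzero coordinates is at most $\|x\|_1/a$.

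**Lemma 3.1.** *Let $Z=Z_a(x)$.*

*(i) Every $C^1$ map $\Psi$ from $\mathbb R^n$ to a Euclidean space, with Jacobian $D\Psi$, satisfies $\operatorname{Var}\Psi(Z)\le2a^2\,\mathbb E\|D\Psi(Z)\|_F^2$.*

*(ii) If $\chi\in C^3(\mathbb R^n)$ satisfies $\|\nabla^2\chi\|_F\le\gamma_2$ and $\|\nabla^3\chi\|_F\le\gamma_3$ everywhere, then*

$$|\mathbb E\chi(Z)-\chi(x)|\le\gamma_2\,a\|x\|+\gamma_3\,a^{5/2}\|x\|_1^{1/2}.$$

**Proof:** By reflecting coordinates we may assume that $x\ge0$. Only the coordinates with $0<x_i\le a$ are random. For these put $p_i=x_i/a$.

(i) For $\phi\in C^1(\mathbb R)$, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}\phi(Z_i)\le p_i\,\mathbb E(\phi(\eta_i)-\phi(0))^2\le p_i\,\mathbb E[\eta_i]\int_0^{2a}\phi'(y)^2dy\le2a^2\,\mathbb E\phi'(Z_i)^2 .$$

By the Efron–Stein inequality, the variance of a function of independent variables is at most the sum of its expected variances in each variable separately. Applying this to each component of $\Psi$ proves (i).

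(ii) For a random coordinate define $\tau_i(0)=0$ and

$$\tau_i(y)=\int_y^{2a}(z-x_i)\,dz=\tfrac12\big[(2a-x_i)^2-(y-x_i)^2\big],\qquad0<y\le2a .$$

For the other coordinates put $\tau_i=0$. Since $\mathbb EZ_i=x_i$, a random coordinate satisfies

$$\mathbb E[(Z_i-x_i)\phi(Z_i)]=\frac{p_i}{2a}\int_0^{2a}(z-x_i)\int_0^z\phi'(y)\,dy\,dz=\mathbb E[\tau_i(Z_i)\phi'(Z_i)]. \tag{3.1}$$

We have $0\le\tau_i\le2a^2$, and $\tau_i(Z_i)$ is nonzero with probability at most $x_i/a$. The random vector $\tau=(\tau_i(Z_i))_i$ therefore obeys

$$\|\mathbb E\tau\|\le2a\|x\|,\qquad\mathbb E\|\tau\|^2\le4a^3\|x\|_1 .$$

Let $d_s$ be the vector of diagonal entries of $\nabla^2\chi(x+s(Z-x))$. Using (3.1) in each coordinate with the others held fixed,

$$\mathbb E\chi(Z)-\chi(x)=\int_0^1\mathbb E\big[(Z-x)^T\nabla\chi(x+s(Z-x))\big]ds=\int_0^1s\,\mathbb E[\tau^Td_s]\,ds .$$

Now $\|\mathbb Ed_s\|\le\gamma_2$, and (i) gives $\operatorname{Var}d_s\le2a^2s^2\gamma_3^2$. Hence

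$$|\mathbb E[\tau^Td_s]|\le\|\mathbb E\tau\|\,\|\mathbb Ed_s\|+\big(\mathbb E\|\tau\|^2\operatorname{Var}d_s\big)^{1/2}\le2\gamma_2a\|x\|+2\sqrt2\,s\,\gamma_3a^{5/2}\|x\|_1^{1/2}.$$

Multiplying by $s$ and integrating proves (ii), as $2\sqrt2/3<1$. □

The next Lemma shows that the gradient at any point of a ball is predicted by a quadratic model assembled from two sparse evaluations.

**Lemma 3.2.** *Let $f\in\mathcal F_L$, $k\ge1000\sqrt n$ and $\|x-x_{\mathcal B}\|\le r$. Then there are $z,z'\in x_{\mathcal B}+r\Sigma_k$ such that*

$$\|g(x)-g(z)-H(z')(x-z)\|\le2Lr^2\Big(\frac{n^{1/2}}k+\frac n{k^{5/3}}\Big).$$

**Proof:** By translation and scaling, assume that $x_{\mathcal B}=0$ and $r=L=1$. The left-hand side is unchanged when a quadratic is added to $f$, so assume also that $H(0)=0$. Put $a=\sqrt n/k\le10^{-3}$ and let $Z,Z'$ be independent copies of $Z_a(x)$.

For a unit vector $u$ and $\delta>0$, let

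$$\chi(y)=\frac{f(y+\delta u)-f(y-\delta u)}{2\delta}.$$

Then $|\chi-u^Tg|\le\delta^2/6$ everywhere. By (1.3), Lemma 3.1(ii) applies with $\gamma_2=1$ and $\gamma_3=1/\delta$. Since $u$ is arbitrary and $\|x\|_1\le\sqrt n$,

$$\|\mathbb Eg(Z)-g(x)\|\le\frac{\delta^2}3+a+\frac{a^{5/2}n^{1/4}}\delta=a+\frac{4n}{3k^{5/3}}, \tag{3.2}$$

where we have chosen $\delta^3=a^{5/2}n^{1/4}=n^{3/2}/k^{5/2}$.

The vector $V=g(Z)+H(Z')(x-Z)-\mathbb Eg(Z)$ has mean zero conditionally on $Z'$. Its Jacobian with respect to $Z$ is $H(Z)-H(Z')$. Two applications of Lemma 3.1(i) give

$$\mathbb E\|V\|^2\le2a^2\,\mathbb E\|H(Z)-H(Z')\|_F^2=4a^2\operatorname{Var}H(Z)\le8a^4 .$$

By Markov's inequality, $\|V\|>4a^2$ with probability at most $1/2$. Likewise, each of $Z,Z'$ has more than $6k$ nonzero coordinates with probability at most $1/6$. Choose an outcome avoiding all three events. Both vectors then have norm at most $1+2a\sqrt{6k}\le\rho_k$.

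Round their coordinates towards zero to multiples of $k^{-2}$. This gives $z,z'\in\Sigma_k$ and moves each vector by at most $\sqrt n/k^2$. We have $\|H\|\le2\sqrt n$ on the ball of radius $\rho_k$, and $\|x-Z\|\le3\sqrt n$. So the rounding changes $g(Z)+H(Z')(x-Z)$ by at most $7n/k^2=7a^2$. The total error is at most the bound in (3.2) plus $11a^2$, and $11a^2\le a$. □

**Lemma 3.3.** *Let $1\le\kappa\le\sqrt n$ and $\ell=\log(n+\Lambda/\varepsilon)$. Suppose that $\|x_{\mathcal B}\|\le1$ and $r\le1$. Then the balls created in §2.3 cover every stationary point in $\mathcal B$. The logarithm of the number of triples $(z,z',w)$ used is at most*

$$C\ell\big((\kappa rn)^{3/5}+\kappa r\,n^{1/2}+m\big)+C\kappa^2 .$$

**Proof:** Every point of the ellipsoid $M\mathcal B_0$ is within distance $1$ of $\mathcal N(M)$. Indeed, in the basis $(u_i)$, deleting its last $n-d$ coordinates moves it by at most $1/2$. Rounding the others towards zero to multiples of $1/(2\sqrt d)$ moves it by at most a further $1/2$ and produces a point of $\mathcal N(M)$.

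Let $x\in\mathcal B$ be stationary. There are $z,z'\in\mathcal P$ with

$$\|\nabla F(x)-\nabla F(z)-\nabla^2F(z')(x-z)\|\le\mu r/4 .$$

For $\theta\le1/2$ this is Taylor's theorem, and otherwise it follows from Lemma 3.2 for $F$ and (2.3). Choose $w\in\mathcal N(M)$ within distance $1$ of $M(x-x_{\mathcal B})/r$. The argument of $S$ in (2.4) is then within $\mu r/2$ of $\nabla F(x)-Ax$.

Stationarity says exactly that $x=S(\nabla F(x)-Ax)$. Moreover, adding the optimality conditions for $S(v)$ and $S(v')$ gives

$$\mu\|S(v)-S(v')\|^2\le(v'-v)^T(S(v)-S(v')),$$

so $S$ has Lipschitz constant $1/\mu$. Thus the centre (2.4) is within $r/2$ of $x$.

It remains to count. Comparing a sum with an integral,

$$|\mathcal N(M)|\le e^d\prod_{i=1}^d\sum_{y\in\mathbb Z}e^{-y^2/(2\sigma_i)^2}\le\prod_{i=1}^de(1+2\sqrt\pi\,\sigma_i)\le\prod_{i=1}^d16\sigma_i .$$

By (2.2), $M$ differs from $M'=4(H(z')-H(0))/\mu$ by a matrix of rank at most $m$. Hence $\sigma_{m+i}$ is at most the $i$-th singular value of $M'$. As $\log(16\sigma)\le9\sigma^2$ for $\sigma\ge1/2$,

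$$\log|\mathcal N(M)|\le m\log(16+16\|M\|)+9\|M'\|_F^2 .$$

The first term is at most $Cm\ell$ by (1.3), (2.2) and $\|z'\|\le3\sqrt n$. If $\theta\le1/2$, the second is at most $C\kappa^2$. Otherwise $\|z'\|\le2+13r\sqrt{n/k}$, so (1.3) bounds it by

$$C(\kappa^2+\theta^2n/k)\le C(\kappa^2+\theta\sqrt n).$$

The result follows on adding $2\log|\mathcal P|$ and using (2.1), $\log k\le C\ell$ and $\theta=4\kappa r$. □

**Lemma 3.4.** *There is a stationary point $x^*$ with $f(x^*)\le\min_{\mathcal D}f+\mu$.*

**Proof:** In case (R2) we have $0\le F-f\le\mu$ on $\mathcal D$, so any global minimiser of $F$ over $\mathcal D$ will do.

In case (R1), let $x^*$ minimise $F_0(x)=f(x)+\mu\|Px\|^2$ over $\mathcal B_0$. The bound on $f(x^*)$ is again immediate. The necessary optimality conditions supply $\lambda\ge0$ such that

$$\nabla F_0(x^*)=-\lambda x^*,\qquad\lambda(1-\|x^*\|)=0,$$

and $\nabla^2F_0(x^*)+\lambda I$ is positive semidefinite on the orthogonal complement of $x^*$. Consequently every unit vector $v$ with $Pv=0$ and $v^Tx^*=0$ satisfies

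$$v^T(H(x^*)-H(0))v\ge-\lambda-\lambda_m .$$

These vectors span a subspace of dimension at least $m-1\ge(L/\mu)^2$. If $-\lambda-\lambda_m>\mu$, we would have $\|H(x^*)-H(0)\|_F>L$, contradicting (1.3).

Hence $\lambda\ge-\lambda_m-\mu>0$, and so $\|x^*\|=1$. Finally, $\nabla F(x^*)=-(\lambda+\lambda_m+\mu)x^*$ is a nonpositive multiple of $x^*$, which shows that $x^*$ is stationary. □

By an *operation* we mean an evaluation, a real arithmetic operation, a symmetric eigendecomposition, or a computation of $S$ or $\alpha$.

**Theorem 3.5.** *Let $f\in\mathcal F_L$, let $\mathcal D\subseteq\mathcal B_0$ be compact and convex, and let $1\le\kappa\le\sqrt n$. Then Algorithm 2.1 returns an $\varepsilon$-minimiser after at most*

$$\exp\Big(C\ell\big[(\kappa n)^{3/5}+\kappa n^{1/2}+m\ell\big]\Big),\qquad\ell=\log(n+\Lambda/\varepsilon),$$

*operations. Here $m$ is at most the number of eigenvalues of $H(0)$ below $-\varepsilon/4$. If $\mathcal D=\mathcal B_0$, then $m\le18\kappa^2$ for every $H(0)$.*

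**Proof:** Take $x^*$ from Lemma 3.4. If a ball containing $x^*$ is ever deleted, then

$$U\le\alpha(\mathcal B)+\varepsilon/2\le f(x^*)+\varepsilon/2$$

from then on. Otherwise Lemma 3.3 shows that $x^*$ lies in a ball of the final list. Its radius is at most $\varepsilon/(2\Lambda)$, so again $U\le f(x^*)+\varepsilon/2$. In both cases $U\le\min_{\mathcal D}f+\varepsilon$.

Sum the bound of Lemma 3.3 over the at most $C\ell$ radii $r=1,\frac12,\frac14,\dots$. The terms involving $r$ form geometric series, and $\kappa^2\le\kappa\sqrt n$. This gives the stated bound on the number of balls. The sets $\Sigma_k$ and $\mathcal N(M)$ are closed under setting a coordinate to zero, in their respective bases. They can therefore be listed coordinate by coordinate at polynomial cost per point, which is absorbed in $C$. □

In particular, if $\kappa$ is fixed and $\Lambda/\varepsilon$ is polynomial in $n$, minimisation over the ball takes $\exp(O(n^{3/5}\log n))$ operations. For other sets some dependence on $m$ is to be expected, because $\mathcal F_L$ contains every quadratic.

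## 4 Computing a Global Lower Bound

If only evaluations are counted, we can improve the dependence on $\kappa$ and drop all conditions on $g(0)$, $H(0)$ and the shape of $\mathcal D$. We do so by constructing $\hat f$ with $|f-\hat f|\le\varepsilon/3$ on $\mathcal B_0$. Then $\hat f-\varepsilon/3$ underestimates $f$ on the whole ball, and any point of $\mathcal D$ at which $\hat f$ is within $\varepsilon/3$ of $\inf_{\mathcal D}\hat f$ is an $\varepsilon$-minimiser.

### 4.1 Moderate tolerances

The idea is to write $f(x)-f(0)=\int_0^1x^Tg(sx)\,ds$ and to sparsify each binary digit of $s$ separately.

**Theorem 4.1.** *Let $f\in\mathcal F_L$ and $k\ge1000\sqrt n$. The evaluations of $f$ on $\Sigma_k$ determine a function $\hat f$ such that*

$$\sup_{x\in\mathcal B_0}|f(x)-\hat f(x)|\le2L\Big(\frac{n^{1/2}}k+\frac{n^{3/2}}{k^{5/2}}\Big).$$

**Proof:** Fix $x\in\mathcal B_0$ and put $a=\sqrt n/k$. For $j\ge1$, let $Z^j=Z_{2^{-j/2}a}(2^{-j}x)$ and let $b_j$ be uniform on $\{0,1\}$, all independently. Set

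$$Y=\sum_{j\ge1}b_jZ^j.$$

Since $\sum_{j\ge1}2^{-j/2}<5/2$, the series converges absolutely, and $Y$ and its partial sums have $i$-th coordinate at most $|x_i|+5a$ in absolute value.

Define $\chi_j(y)=2^j\big(h(y+2^{-j}x)-h(y)\big)$. Then $\chi_0(0)=h(x)$ and

$$\chi_{j-1}(y)=\tfrac12\chi_j(y)+\tfrac12\chi_j(y+2^{-j}x).$$

Apply Lemma 3.1(ii) to $\chi_j(y+\cdot)$ and $Z^j$, with $\gamma_2=L$ and $\gamma_3=2^{j+1}L$. For every $y$ this gives

$$|\chi_{j-1}(y)-\mathbb E\chi_j(y+b_jZ^j)|\le\tfrac12La\,2^{-3j/2}+La^{5/2}n^{1/4}\,2^{-3j/4}.$$

Put $y=\sum_{i<j}b_iZ^i$, take expectations and sum over $j$. As $\chi_j\to x^T\nabla h$ uniformly on bounded sets,

$$|h(x)-\mathbb E\,x^T\nabla h(Y)|\le L\big(a+2a^{5/2}n^{1/4}\big). \tag{4.1}$$

Let $\nu$ be the total number of nonzero coordinates of all the $Z^j$. It is a sum of independent indicators with mean at most $5k/2$. Hence $\mathbb Ee^\nu\le e^{(e-1)5k/2}\le e^{5k}$ and

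$$\mathbb P(\nu>6k)\le e^{-k}\le k^{-2}.$$

If $\nu\le6k$, then $\|Y\|\le1+5a\sqrt{6k}\le\rho_k$, and rounding $Y$ towards zero gives a point $\hat Y\in\Sigma_k$. If $\nu>6k$, put $\hat Y=0$. We always have $\|Y\|\le2\sqrt n$, so (1.4) yields

$$\mathbb E\|\nabla h(Y)-\nabla h(\hat Y)\|\le2L\sqrt n\cdot\frac{\sqrt n}{k^2}+2Ln\cdot\frac1{k^2}=4La^2\le La. \tag{4.2}$$

Define $\hat f(x)=q(x)+\mathbb E\,x^T\nabla h(\hat Y)$. The law of $\hat Y$ does not depend on $f$, and $0\in\Sigma_k$, so $\hat f$ is determined by the evaluations. Adding (4.1) and (4.2) completes the proof. □

### 4.2 Small tolerances

When $\kappa\ge\sqrt n$ we use full lattices instead.

**Lemma 4.2.** *Let $f\in\mathcal F_L$ and $\kappa\ge\sqrt n$. Then $(C\kappa/\sqrt n)^{n/3}$ evaluations determine $f$ on $\mathcal B_0$ to within $\varepsilon/3$.*

**Proof:** Put $r=(\sqrt n/(3\kappa))^{1/3}$ and $\omega=r/\sqrt n$. Cover $\mathcal B_0$ by at most $(3/r)^n$ balls of radius $r$. For each such ball $\mathcal B$, evaluate $f$ at the points of $x_{\mathcal B}+\omega\mathbb Z^n$ within distance $2r$ of $x_{\mathcal B}$. By comparing volumes, there are at most $C^n$ of them.

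From $x\in\mathcal B$, run independent Brownian motions in the coordinates, stopping each when it reaches a lattice value. The final position $X$ is an evaluated point. Each stopping time has mean at most $\omega^2/4$ from any start. By Markov's inequality and the Markov property, a coordinate is still moving at time $t$ with probability at most $2^{-\lfloor2t/\omega^2\rfloor}$.

For any set $I$ of coordinates, $\|\sum_{i\in I}\partial_i^2g\|\le L\sqrt{|I|}$. Itô's formula and Jensen's inequality therefore give

$$\|\mathbb Eg(X)-g(x)\|\le\frac L2\int_0^\infty\big(n\,2^{-\lfloor2t/\omega^2\rfloor}\big)^{1/2}dt\le L\sqrt n\,\omega^2 .$$

Integrating this approximate gradient along segments from $x_{\mathcal B}$ determines $f$ on $\mathcal B$ to within $Lr^3/\sqrt n=\varepsilon/3$. □

## 5 The Optimal Number of Evaluations

Let $N(\mathcal D,R)$ be the least number of evaluations with which a deterministic algorithm finds an $\varepsilon$-minimiser of every $f\in\mathcal F_L$. The evaluation points may be chosen adaptively but must have norm at most $R$.

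**Theorem 5.1.** *There are absolute constants $\kappa_0,c,C$ such that the following hold for every nonempty compact $\mathcal D\subseteq\mathcal B_0$.*

*(i) If $\kappa_0\le\kappa\le\sqrt n$, $2\le R\le\infty$ and $K$ is given by (1.2), then*

$$\log N(\mathcal D,R)\le CK\log n\qquad\text{and}\qquad\log N(\mathcal B_0,R)\ge cK .$$

*(ii) If $\kappa\ge\sqrt n$, then*

$$N(\mathcal D,\infty)\le(C\kappa/\sqrt n)^{n/3}\qquad\text{and}\qquad N(\mathcal B_0,\infty)+1\ge(c\kappa/\sqrt n)^{n/3}.$$

**Proof:** For the upper bound in (i), use Theorem 4.1 with $k=1000K$. The error is less than $\varepsilon/3$, and $\rho_k\le1+R/2\le R$. Since $K\le3n$, (2.1) gives the claim. The upper bound in (ii) is Lemma 4.2.

For the lower bounds, run a correct algorithm with budget $N$ on the function $f=0$. Let $\mathcal X$ consist of its evaluation points and its output, so that $|\mathcal X|\le N+1$. No member of $\mathcal F_L$ can vanish on $\mathcal X$, together with its gradient and Hessian, and take the value $-2\varepsilon$ in $\mathcal B_0$. On such a function the algorithm would return the same output and be wrong.

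Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$.

*Lower bound in (ii).* The function $-2\varepsilon\big(1-\psi(\|x-y\|^2/r^2)\big)$ has third derivative of Frobenius norm at most $C\varepsilon\sqrt n/r^3$. It thus belongs to $\mathcal F_L$ when $r^3=C\sqrt n/\kappa$. Every $y\in\mathcal B_0$ must then be within distance $r$ of $\mathcal X$, whence $(N+1)r^n\ge1$.

*Lower bound in (i).* Put

$$t=2\log(2N+2),\qquad\rho=\tfrac12\sqrt{n/t}.$$

It suffices to prove $t\ge cK$, since $K\ge\kappa_0^2$ and $\kappa_0$ may be taken large. If $\rho<8$, then $t>n/256$ and we are done. So assume that $\rho\ge8$.

For a unit vector $y$ and a uniformly random unit vector $u$, we have $\mathbb P(u^Ty>s)\le e^{-ns^2/2}$ for $s>0$ (Ball, 1997, Lemma 2.2). By a union bound, some unit vector $u$ satisfies $u^Tz\le\|z\|\sqrt{t/n}$ for all $z\in\mathcal X$. Hence $\psi(u^Tx)$ vanishes to all orders at each point of $\mathcal X$ of norm at most $\rho$.

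Call a smooth function $\chi:\mathbb R^n\to[0,1]$ a *cutoff* if it equals $1$ on $\mathcal B_0$ and vanishes near each point of $\mathcal X$ of norm greater than $\rho$. For any cutoff, the function $-2\varepsilon\psi(u^Tx)\chi(x)$ vanishes to all orders on $\mathcal X$ and equals $-2\varepsilon$ at $u$. It therefore lies outside $\mathcal F_L$. Bounding its third derivative by the product rule, we obtain

$$\kappa\le C\big(1+\Gamma(\chi)\big),\qquad\Gamma(\chi)=\max_{1\le j\le3}\sup_x\|\nabla^j\chi(x)\|_F. \tag{5.1}$$

We apply this to three cutoffs, taking $\kappa_0$ large enough to absorb additive constants.

First, if $R\le\rho$, then $\chi=1$ is a cutoff, which contradicts (5.1). Hence $t\ge n/(4R^2)$.

Second, $\chi(x)=1-\psi(\|x\|^2/\rho^2)$ is a cutoff with $\Gamma(\chi)\le C(1+\sqrt n/\rho^2)\le C(1+t/\sqrt n)$. Hence $t\ge c\kappa\sqrt n$.

The third cutoff depends on $\mathcal X$. As in Hinrichs, Novak, Ullrich, and Woźniakowski (2014), it is obtained by smoothing a function built from a convex hull of the sample points. Let $\mathcal K$ be the convex hull of the origin and the vectors $z/\|z\|$ with $z\in\mathcal X$ and $\|z\|>\rho$. With $G$ a standard Gaussian vector, define

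$$\Phi(y)=\max_{v\in\mathcal K}\big(v^Ty-\tfrac12\|v\|^2\big),\qquad\Phi_\sigma(y)=\mathbb E\Phi(y+\sigma G),\qquad\sigma=\frac1{8\sqrt t}.$$

The function $\Phi$ is convex, and $\nabla\Phi$ is the Euclidean projection onto $\mathcal K$. Thus $\|\nabla\Phi\|\le1$, and $0\preceq\nabla^2\Phi\preceq I$ almost everywhere. As $\mathcal K$ has at most $N+1$ vertices, the usual bound on Gaussian maxima gives

$$\mathbb E\max_{v\in\mathcal K}v^TG\le\sqrt{2\log(N+1)}\le\sqrt t. \tag{5.2}$$

For $x\in\mathcal B_0$, (5.2) gives $\Phi_\sigma(x/\rho)\le\frac18+\sigma\sqrt t=\frac14$. For $z\in\mathcal X$ with $\|z\|>\rho$, Jensen's inequality gives

$$\Phi_\sigma(z/\rho)\ge\Phi(z/\rho)\ge\|z\|/\rho-\tfrac12>\tfrac12.$$

So $\chi(x)=1-\psi(2\Phi_\sigma(x/\rho))$ is a cutoff.

To bound its derivatives, we use Gaussian integration by parts for the Lipschitz map $\nabla\Phi$, followed by (5.2):

$$\mathbb E\|\nabla^2\Phi(y+\sigma G)\|_F^2\le\mathbb E\operatorname{tr}\nabla^2\Phi(y+\sigma G)=\frac1\sigma\,\mathbb E\big[G^T\nabla\Phi(y+\sigma G)\big]\le8t .$$

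In particular, $\|\nabla^2\Phi_\sigma\|_F^2\le8t$. Furthermore,

$$\partial_l\partial_i\partial_j\Phi_\sigma(y)=\sigma^{-1}\,\mathbb E\big[G_l\,\partial_i\partial_j\Phi(y+\sigma G)\big].$$

The $G_l$ are orthonormal random variables, so Bessel's inequality gives $\|\nabla^3\Phi_\sigma\|_F^2\le8t/\sigma^2=512t^2$. By the chain rule,

$$\Gamma(\chi)\le C\Big(1+\frac{\sqrt t}{\rho^2}+\frac t{\rho^3}\Big)\le C\Big(1+\frac{t^{3/2}}n+\frac{t^{5/2}}{n^{3/2}}\Big)\le C\Big(1+\frac{t^{5/2}}{n^{3/2}}\Big),$$

where the last step uses $t^{3/2}/n\le(t^{5/2}/n^{3/2})^{3/5}$. Now (5.1) gives $t\ge c\kappa^{2/5}n^{3/5}$.

Together, the three estimates give $t\ge cK$. □

The proof examines only a run on $f=0$. It therefore also applies when derivatives of all orders are returned, and to any randomised method whose answer is always justified by its evaluations.

Methods that may fail can do better, as a standard smoothing and importance sampling argument shows. For the gain from randomisation on general convex classes, see Krieg, Novak, and Ullrich (2024) and Krieg (2026).

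**Proposition 5.2.** *If $f\in\mathcal F_L$, $1\le\kappa\le\sqrt n$ and $R=\infty$, a randomised algorithm finds an $\varepsilon$-minimiser with probability at least $2/3$ using $\exp(C\kappa\sqrt n)$ evaluations.*

**Proof:** Let $h_s(x)=\mathbb Eh(x+\sqrt sG)$ with $s=1/(4\kappa\sqrt n)$. Since $\|\nabla\Delta h\|\le L\sqrt n$, the heat equation gives $\|\nabla h_s-\nabla h\|\le sL\sqrt n/2=\varepsilon/8$. So for $x\in\mathcal B_0$, the value $h(x)$ is within $\varepsilon/8$ of

$$h_s(x)-h_s(0)=\mathbb E\big[h(\sqrt sG)(w_x-1)\big],\qquad w_x=\exp\Big(\frac{x^TG}{\sqrt s}-\frac{\|x\|^2}{2s}\Big).$$

By (1.4) and $\mathbb Ew_x^4\le e^{6/s}$, the integrand has second moment at most $CL^2n^3e^{3/s}$. The mean of $C\kappa^2n^3e^{3/s}$ samples is thus accurate to $\varepsilon/8$ with probability at least $3/4$, and the same samples serve every $x$.

Take a $1/(8\kappa)$-net of $\mathcal B_0$ with at most $(24\kappa)^n$ points. With probability at least $2/3$, the median of $Cn\log(24\kappa)$ independent means is accurate to $\varepsilon/8$ at all of them. As $h$ has Lipschitz constant $L/2$ on $\mathcal B_0$, this determines $f=q+h$ there to within $\varepsilon/3$. □

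For fixed $\kappa\ge\kappa_0$, certifying an $\varepsilon$-minimiser over the ball therefore costs more than any fixed power of the number of evaluations needed to find one with probability $2/3$.

## 6 Application to Radial Basis Functions

The size of $L$ depends on the structure of the objective. Consider the weighted cubic splines used by Fowkes et al. (2011),

$$f(x)=\pi(x)+\sum_j\beta_j\|W(x-x_j)\|^3,$$

where $W$ is diagonal and the polynomial $\pi$ has degree at most two. With $e=y/\|y\|$, the third derivatives of $\|y\|^3$ are

$$3(\delta_{ab}e_c+\delta_{ac}e_b+\delta_{bc}e_a-e_ae_be_c).$$

Away from the centres, the chain rule therefore gives

$$\|\nabla^3f\|_F\le L:=12\,\|W\|\,\|W^2\|_F\sum_j|\beta_j|$$

throughout $\mathbb R^n$.

Although $f$ is not $C^3$ at the centres, its mollifications lie in $\mathcal F_L$ and converge to it locally uniformly with their first two derivatives. Hence (1.3), Lemma 3.2 and Theorem 4.1 hold for $f$. So does Theorem 3.5, whose remaining steps need only $f\in C^2$.

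For bounded $\sum_j|\beta_j|$, this constant is independent of $n$ whenever $\sum_iW_{ii}^4$ is bounded. For $W=I$ it grows like $\sqrt n$, and our bounds are then not subexponential at a fixed tolerance.

## 7 Conclusions

Suppose that the third derivative is bounded in Frobenius norm on $\mathbb R^n$, that infeasible evaluations are unrestricted, and that $L/\varepsilon$ is a sufficiently large constant. Then guaranteed global minimisation over a ball requires $\exp(n^{3/5+o(1)})$ evaluations, and this many suffice. When the derivatives at the centre are polynomially bounded, overlapping branch and bound achieves the same bound in operations.

Two gaps remain. The bounds in (1.2) differ by a factor $\log n$, and the operation count of Theorem 3.5 has a worse dependence on $\kappa$ than the optimal evaluation count. Our constants are also large, and we make no claim that Algorithm 2.1 is practical as it stands.
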